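# Safety of Recursive Actors with Unordered Mailboxes and Spawn-Time Wiring: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifiers for Erlang-style programs abstract call stacks because two recursive processes in conversation are Turing powerful. We study when the stacks can be kept. We consider first-order programs over finite data in which every process has an unbounded stack and a private, unbounded, unordered mailbox, and the process tree has unbounded depth and width. Process identifiers may be stored on the stack and passed to `spawn`, but not sent in messages. An *architecture* records which identifiers each spawn site may pass. We give a polynomial-time criterion, *tameness*, and prove that safety is decidable for the programs over an architecture exactly when it is tame. Acyclic communication does not suffice, even without stacks. Over a tame architecture every safe program has a proof by finite-state summaries, which we check using the decidability of pushdown vector addition systems. If each process uses each spawn site at most once and never sends to itself, the same criterion applies to simply typed higher-order code, and to lossy ordered mailboxes with selective receive.

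## 1 Introduction

This paper is about verifying Erlang-style programs without abstracting their call stacks. Such a program creates processes at run time. Each has a process identifier (pid) and a mailbox, and they communicate asynchronously.

D'Osualdo, Kochems and Ong [8] prove safety by reducing every process to finite control and counting processes and messages. The resulting *Actor Communicating System* (ACS) is a vector addition system. They justify discarding the stacks by the Turing power of communicating pushdown processes. They also record the price: their method cannot show that a recursive function which spawns workers waits for all of them.

**Challenges.** Other work keeps stacks by limiting their use. A process may receive only on an empty stack [16], hold boundedly many blocking frames [14], or be interrupted boundedly often [2]. One can instead restrict who talks to whom, and fixed networks have been studied in this way [3, 11, 15]. An actor program, however, builds its own network. This raises three difficulties.

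1. The network has unbounded depth, so its processes cannot be analysed one after another.
2. The number of children of a process depends on its stack and on the messages it receives.
3. Each new process has an empty mailbox, which amounts to resetting a counter. Safety is already undecidable for one stack and one resettable counter [21].

**A Dichotomy.** We treat first-order, finite-data programs with unordered mailboxes, whose messages carry no pids. For these programs we show that there are exactly two obstructions to decidability (Theorem 1).

- *Feedback*: a process can send an unbounded stream to a child that can send one back.
- *Counterflow*: an unbounded chain of relays carries messages in the direction opposite to that in which the chain is built.

Counterflow has no analogue in fixed networks. It causes undecidability without stacks and without cyclic communication. When both obstructions are absent, safety is decidable with no bound on stacks, blocking frames, context switches, mailboxes or the process tree. This case includes nested fork–join computations and growing pipelines.

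**Regular Summaries.** The decision procedure represents each process tree by a finite automaton and checks one process at a time against the automata of its children. The behaviour of a tree need not be regular. Even where it is, an automaton for it cannot in general be computed (Theorem 5). We prove that sufficiently precise regular over-approximations nevertheless exist (Theorem 3), so that they can be found by search.

**Higher-Order Code and Ordered Mailboxes.** Suppose each process uses each spawn site at most once and never sends to itself. Then the dichotomy also holds for simply typed higher-order code whose closures stay inside their process. It holds too for ordered mailboxes with selective receive, provided messages may be lost (Theorem 4).

**Outline.** Section 2 defines the language and Section 3 states the dichotomy. Section 4 gives a compositional semantics, from which Section 5 derives the decision procedure. Section 6 treats higher-order code and ordered mailboxes. Sections 7 and 8 discuss limitations and related work. The longer proofs are in the appendices.

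**Notation.** We use Higman's lemma [12] in the following form. Split a finite alphabet into *fixed* and *free* letters.

> **(H)** Let $L$ be closed under inserting free letters, and let its words contain boundedly many fixed letters. Then $L$ is regular. Moreover, for some $N$, every word of $L$ can be reduced, by deleting free letters, to a word of $L$ with at most $N$ free letters.

Indeed, there are finitely many sequences of fixed letters. The words of $L$ with a given sequence have finitely many minimal elements in the subword order.

## 2 A First-Order Fragment of Erlang

**Definition 1 (Architecture).** An *architecture* has a finite set of *classes*, including a root class $X_0$. A class $X$ has *ports* $0,\dots,n_X$ and owns finitely many *sites*. A site $s$, with owner $\mathrm{own}(s)$, comes with:

- the class $\mathrm{cls}(s)$ of the processes spawned there;
- a flag saying whether it is *single* or *replicated*;
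- a flag saying whether it is *fed*;
- for each port $i\ge1$ of $\mathrm{cls}(s)$, a set $\mathrm{wire}(s,i)$ of *origins*. An origin is $\mathsf{self}$, a port $j\ge1$ of the owner, or a site of the owner.

Port 0 reports failure, and $\mathrm{wire}(s,0)=\{0\}$. We write $s\rhd t$ if the site $t$ lies in some $\mathrm{wire}(s,i)$. We require that every class be reachable from $X_0$ through sites, and that no $\rhd$-cycle pass through a single site.

Ports hold the pids that a process receives at birth. A process may use a single site once and a replicated site arbitrarily often. It may send messages to a child only if the child's site is fed.

The requirement on cycles can always be met by splitting sites according to which single sites have already been used.

**Syntax.** A *program* over an architecture has finite sets of messages $m$, signals $g$, registers $r$ and stack symbols $\gamma$, a number $b$, and an initial state $q_0$. Each class has a finite graph of control states, whose edges are labelled by instructions:

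$$
\begin{array}{l}
\mathsf{receive}\ m \qquad \mathsf{send}\ m\ \mathsf{to}\ a \qquad \mathsf{fail}\qquad r:=\mathsf{spawn}_s(q;a_1,\dots,a_n)\\[2pt]
\mathsf{signal}\ g\ \mathsf{with}\ r\qquad \mathsf{signal}\ g\ \mathsf{with}\ \mathsf{parent}\\[2pt]
r:=r'\qquad r:=\mathsf{nil}\qquad \mathsf{push}\ \gamma\qquad \mathsf{pop}\ \gamma
\end{array}
$$

An address $a$ is $\mathsf{nil}$, $\mathsf{self}$, a port $j\ge1$, or a register.

**Semantics.** A process has a control state, ports that never change, registers holding children or $\mathsf{nil}$, a stack, and a mailbox, which is a multiset.

- A send adds the message to the addressee's mailbox, or discards it if the address is $\mathsf{nil}$. A receive removes one copy of $m$ and blocks if there is none. The instruction $\mathsf{fail}$ sends the message $\mathsf{fail}$ on port 0.
- A spawn creates a child in state $q$, with empty registers, stack and mailbox. Its port $i\ge1$ is $a_i$, and it inherits port 0.
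- A signal is a rendezvous between a parent and a child on the same $g$. Each such pair exchanges at most $b$ signals.
- A push saves $\gamma$ with a copy of the registers. A pop tests and removes the top frame, and may copy specified saved values into registers.

An instruction blocks if it would violate the architecture. In particular, an argument $a_i$ other than $\mathsf{nil}$ must have its origin in $\mathrm{wire}(s,i)$, where the origin of a child is its site.

Execution starts from one process of class $X_0$ in state $q_0$, whose ports $j\ge1$ are $\mathsf{nil}$. The program is *safe* if $\mathsf{fail}$ is never executed.

**Example 1 (Nested fork–join).** The following is a first-order, nested variant of the worker program that defeats the method of [8].

```
solve() -> case choose() of
             leaf -> ok;
             more -> S = self(), spawn(fun() -> worker(S) end),
                     solve(), receive ans -> ok end
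           end.
worker(P) -> solve(), send(P, ans), receive ans -> fail end.
```

Safety says that no answer is outstanding when the outermost call of `solve` returns. Any finite-state over-approximation of the code allows $n+p$ spawns to be followed by only $n$ receives, for some $n$ and $p>0$, and so reports a failure. The number of blocking frames and the depth of the process tree are both unbounded.

**Remark 1.**

(i) Unordered mailboxes over-approximate those of Erlang, so safety carries over to the ordered semantics.

(ii) Signals model finitely many messages selected by pid, such as an answer `{ans, C, R}` awaited from a child `C` stored on the stack. They can be made asynchronous by buffering them in the child's control state.

(iii) Messages that a process sends to itself act as counters. Each process can therefore simulate a private ACS of finite-state helpers and converse with it without restriction.

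## 3 Tame Architectures

A process can pass an unbounded stream to a child directly, through siblings, or by spawning one courier for each message. The next definition identifies the children that it can reach in these ways.

**Definition 2 (Tameness).** The *driven* sites form the least set that contains every fed site, and contains $t$ whenever $s\rhd t$ with $s$ driven or replicated.

The *port graph* has a vertex $(s,i)$ for each driven site $s$ and each port $i$ of $\mathrm{cls}(s)$. It has

- a *sibling edge* $(s,i)\to(t,j)$, for every port $j$ of $\mathrm{cls}(t)$, when $t\in\mathrm{wire}(s,i)$;
- a *parent edge* $(s,i)\to(t,j)$ when $j\in\mathrm{wire}(s,i)$ and $t$ is a driven site with $\mathrm{cls}(t)=\mathrm{own}(s)$.

The architecture has *feedback* if $\mathsf{self}\in\mathrm{wire}(s,i)$ for some driven $s$. It has *counterflow* if some cycle of the port graph contains a sibling edge. It is *tame* if it has neither.

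Tameness can be checked in polynomial time. It implies that $\rhd$ is acyclic: the sites on a $\rhd$-cycle are replicated, hence driven, and so give a cycle of sibling edges.

**Example 2.** Take one class with ports 0 and 1.

(a) *Fork–join.* There is one replicated, unfed site $s$, with $\mathrm{wire}(s,1)=\{\mathsf{self},1\}$. No site is driven, so the architecture is tame. It contains Example 1.

(b) *Pipeline.* There is one single, fed site $s$, with $\mathrm{wire}(s,1)=\{1\}$. Each stage feeds the next and may write to a common address. There are only parent edges, so the architecture is tame.

(c) *Pipeline with post-processing.* Add to (b) a single, unfed site $t$, and set $\mathrm{wire}(s,1)=\{t\}$ and $\mathrm{wire}(t,1)=\{1\}$. There is no feedback, but $(s,1)\to(t,1)\to(s,1)$ is a counterflow.

**Theorem 1 (Dichotomy).** *Consider the programs of Section 2.*

1. *There is an algorithm that, given a tame architecture and a program over it, decides whether the program is safe.*
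2. *For every architecture that is not tame, safety of the programs over it is undecidable. If there is counterflow, this holds even for programs without stacks or signals in which the flow of messages between distinct processes is acyclic.*

Part 1 is proved in Section 5 and part 2 in Appendix D.

## 4 A Trace Semantics for Process Trees

**Traces.** Consider a process of class $X$ and its descendants in isolation. Since messages carry no pids, only the top process can be addressed from outside. A message can leave the tree only through a port of the top process. We put such a message in an *outbox*, a multiset from which it may be removed later or never.

A *trace* consists of the start state of the top process, followed by a sequence of

- *inputs* $?m$: the environment adds $m$ to the mailbox of the top process;
- *outputs* $j!m$: a message $m$ for port $j$ is removed from the outbox;
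- *signals* $g$, at most $b$ in all, between the top process and its parent.

Let $T_X$ be the set of traces. It is closed under nonempty prefixes, deleting outputs, and inserting inputs. The program is unsafe exactly when $q_0\cdot 0!\mathsf{fail}\in T_{X_0}$.

**Definition 3 (Local run).** A *local run* of $X$ is an execution of one process $P$ of class $X$, with its outbox, in which each child $c$ is represented by a word $w_c$.

- Spawning $c$ in state $q$ sets $w_c=q$.
- A signal $g$ with $c$ appends $g$, and a message $m$ delivered to $c$ appends $?m$.
- At any time, $c$ may append an output $i!m$. The message is delivered at once to whatever its port $i$ denotes: the mailbox of $P$, an older sibling, the outbox (under the corresponding port of $P$), or $\mathsf{nil}$.

Any message may be *dropped* instead of delivered. The trace of a local run is defined as above.

A child is *visible* if it is in a register or is denoted by a port of a visible child. A local run is *prompt* if children produce outputs only while visible.

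**Lemma 1 (Composition).**

1. *If the word of every child in a local run of $X$ is a trace of that child's class, then the trace of the run is in $T_X$.*
2. *A trace produced by a process tree of height $h$ is the trace of a prompt local run in which the children's words are produced by trees of height less than $h$.*

The proof is in Appendix A.

## 5 Regular Summaries

We add a site $\mathsf{root}$ of class $X_0$. It has no owner and is not driven.

**Definition 4 (Certificate).** A *summary* $S$ assigns to each site $s$ a regular language $S_s$ closed under nonempty prefixes. A local run *respects* $S$ if the word of each child spawned at a site $t$ belongs to $S_t$.

The summary is *inductive* if, for each $s$, every prompt local run of $\mathrm{cls}(s)$ that respects $S$ has its trace in $S_s$. It is a *certificate* if, in addition, $q_0\cdot0!\mathsf{fail}\notin S_{\mathsf{root}}$.

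We rely on the following theorem of Guttenberg, Keskin and Meyer [10]. A *pushdown VASS* is a finite automaton with one stack and finitely many counters over $\mathbb N$, which can be incremented and decremented but not tested for zero. Reachability between two given configurations of a pushdown VASS is decidable. Reachability of a control state reduces to this, by emptying the stack and counters once that state is reached.

**Theorem 2 (Soundness and Checking).** *A program with a certificate is safe. If $\rhd$ is acyclic, it is decidable whether a given summary is a certificate.*

The proof is in Appendix B.

**Theorem 3 (Completeness).** *Every safe program over a tame architecture has a certificate.*

The proof is in Appendix C. It assigns a numerical *cap* to each port of each site. The summary accepts a word if every selection of its outputs within the caps gives a true trace.

Two different arguments provide the caps. Undriven children receive only boundedly many signals from their parent, so their joint behaviour is determined by finitely many forbidden patterns. Driven children may receive arbitrarily many messages, but a bounded number of their outputs requires only a bounded number of inputs. Their caps are therefore chosen against the direction of message flow. Absence of feedback keeps this choice independent of the parent's own needs, and absence of counterflow makes it well founded.

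*Proof of Theorem 1, part 1.* Enumerate executions and summaries in parallel. Stop on finding an execution that fails or a summary that is a certificate. By Theorem 2 the test is effective and the answer is correct. By Theorem 3 one of the two searches succeeds. ∎

## 6 Higher-Order Code and Ordered Mailboxes

Suppose that every site is single and that no process sends to itself. Children may still send to their parent, and the process tree may still be unbounded, as in binary divide-and-conquer or Example 2(b).

A process can now name its children by their sites. An *action sequence* is a start state followed by sends, receives, spawns and signals. It is *legal* if it respects the architecture and the bound $b$, and uses a child only after spawning it. The *code* of a class $X$ is a prefix-closed set $C_X$ of legal action sequences. Closures stay inside a process, since a spawn still passes only a start state and ports.

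We also allow *lossy ordered* mailboxes. Such a mailbox is a word, and a message is either appended when sent or lost. A receive is labelled by a set $G$ of messages and some $m\in G$. It removes the first message belonging to $G$, provided that message is $m$. Apart from losses, this is the selective receive of [8].

**Theorem 4.** *Let every site be single and let no process send to itself. Let mailboxes be either unordered or lossy ordered.*

1. *If the architecture is tame, safety is decidable for any presentation of the sets $C_X$ for which inclusion in a regular language is decidable.*
2. *Otherwise safety is undecidable, already for first-order code.*

The proof is in Appendix E. Part 1 applies to simply typed higher-order recursive code over finite data, for which regular inclusion is decidable by higher-order model checking [18, 13]. Such code may receive at any depth of recursion and inside any closure.

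## 7 Limitations

For a fixed acyclic network one can compute what each process may send, up to losses, and pass this information downstream [3]. That method does not survive dynamic creation.

**Theorem 5 (Exact summaries are not computable).** *The input-free traces of a class form a regular language. No algorithm computes an automaton for it, even for stack-free programs over one fixed tame architecture.*

*Proof.* For regularity, apply (H), with outputs as free letters, to the input-free words with at most $b$ signals that are not traces.

Take one class with a single, unfed site $s$ and $\mathrm{wire}(s,1)=\{\mathsf{self}\}$. Consider a vector addition system with states whose transitions increment, decrement or reset one counter. Finiteness of its reachability set is undecidable [9].

A process started in the system's initial state may send $\mathsf{ok}$ to its parent and stop. Otherwise, a process started in $q$ chooses a transition from some $p$ to $q$, spawns a child in $p$, and waits for $\mathsf{ok}$. It receives one message $x_c$ if the transition decrements $c$, and sends one to its parent if it increments $c$. It then sends $\mathsf{ok}$. From then on it forwards the messages $x_c$, for every counter $c$ that the transition does not reset.

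By induction, the vectors of $x$-messages that a tree started in $q$ can output together with $\mathsf{ok}$ are exactly those below a vector reachable at $q$. So the input-free traces form a finite set exactly when the reachability set is finite. An automaton for them would decide this. ∎

Our results fall short of full Erlang in several respects.

- We do not treat pids or closures in messages, or unbounded algebraic data.
- Reliable ordering cannot be added. Even in the architecture of Theorem 5, a recursive child could send a word of one context-free language for its parent to test against another.
- The algorithm is an enumeration, and we give no complexity bound. By Remark 1(iii), the problem contains control-state reachability for pushdown VASS.
- The dichotomy classifies architectures. An individual program over an architecture that is not tame may still have a certificate.

## 8 Related Work

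**Fixed Topologies.** Decidable topologies have been characterised for pushdown processes with FIFO queues, under restrictions on their runs [15, 11], and for finite automata with FIFO and unordered channels [6]. Closest to our positive results is the work of Atig, Bouajjani and Touili [3], who decide reachability for fixed acyclic networks of pushdown processes with lossy channels. Theorems 1 and 5 show that neither their criterion nor a computation of downward closures extends to dynamic networks.

**Dynamic Creation.** Kochems and Ong [14] allow arbitrary communication over finitely many unordered channels, but bound the number of blocking frames. Majumdar, Thinniyam and Zetzsche [16] treat higher-order handlers that run atomically. Both restrictions are incomparable with tameness, and both exclude Example 1.

In the recursively parallel programs of Bouajjani and Emmi [4], a task returns one value rather than a stream. Muscholl, Seidl and Walukiewicz [17] consider recursive processes that share variables, where each spawn creates arbitrarily many children. Delpy, Muscholl and Sutre [7] study synchronisation along trees, with a bound on depth or on the alternation between upward and downward steps.

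**Techniques.** Enumerating regular over-approximations whose existence follows from Higman's lemma is an idea taken from [16]. The table of visible children in Appendix B follows the treatment of bounded visible heaps in [5]. The counterflow construction is related to the undecidability of a stack with resets [21], but uses no stack.

**Conclusion.** For first-order, finite-data actors with unordered mailboxes and no pids in messages, feedback and counterflow are the only architectural obstacles to deciding safety. In their absence, every stack and every private mailbox can be kept exactly. Extending the classification to messages that carry pids remains open.

## A Proof of Lemma 1

*Part 1.* For each child $c$, choose an execution of its tree with trace $w_c$. Interleave these executions with the steps of $P$ as the local run dictates.

In the combined system a message reaches its destination when it is sent, which is no later than in the local run. Messages that were dropped, or never left a child's outbox, are additional. Mailboxes and outboxes are multisets, and no instruction tests for absence. Every step therefore remains enabled, and we obtain an execution with the same trace.

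*Part 2.* Fix an execution. Match each receive, and each removal from the outbox, with the event that supplied its message. The *causal order* is generated by these matchings, by the order of the steps of each process, and by placing a spawn before the steps of the new process. A signal counts as a step of both partners. Every linearisation of the causal order is an execution.

Call an event *pinned* if it is an input, an output, or a step of the top process $P$. Keep the pinned events in order. Move every other event to just after the last pinned event that causally precedes it. There is always such an event, namely a spawn by $P$. Events moved to the same place keep their relative order. This respects the causal order and preserves the trace.

Let $y$ be an unpinned event in the tree of a child $c$, moved to just after $e$. By the choice of $e$, there is a causal chain from $e$ to $y$ whose other events are all unpinned. Thus $e$ is a spawn, signal or send involving some child $c'$, and $c'$ is in a register just after $e$. The chain can leave the tree of a child only by a message through a port of that child. Since the chain is unpinned, the message then enters the tree of a sibling. Hence $c$ is reachable from $c'$ through ports, and is visible when $y$ occurs.

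Record each message that leaves a child's tree as an immediate output of that child. This gives the required prompt local run. ∎

## B Proof of Theorem 2

Let $S$ be inductive. Induction on the height of process trees, using Lemma 1(2), gives $T_{\mathrm{cls}(s)}\subseteq S_s$ for every $s$. So a certificate implies safety.

To decide inductiveness at a site $s$, we simulate the prompt local runs that respect $S$ by a pushdown VASS. Its counters hold the mailbox and the outbox of $P$. Its finite control holds the state of $P$, the single sites already used, and the number of signals exchanged with the parent. It also runs a complete deterministic automaton for $S_s$ on the trace.

A child at a site $t$ is described by $t$, the targets of its ports, its number of signals, and the state of an automaton for $S_t$. A step that takes its word outside $S_t$ is disallowed. Since $\rhd$ is acyclic, the number of visible children has a computable bound. Only visible children change their descriptions.

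The control keeps a *table* of the children that are visible now or were visible when the current top frame was pushed. The table records which entries the registers and ports denote. There are finitely many tables.

A push stores the table in the new frame. The next table retains the currently visible children, with their correspondence to the stored entries.

Between this push and the matching pop, every visible child was either visible at the push or spawned since. Indeed, registers are filled only from registers, from later frames and by spawns, and a new child's ports denote only children visible at its birth. The other entries of the stored table are therefore unchanged at the pop, and are distinct from all current entries.

A pop merges the two tables along the correspondence, taking descriptions from the current table. It then updates the registers and discards the entries no longer required.

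The simulation is exact. Inductiveness fails at $s$ precisely when the automaton for $S_s$ can be driven to a rejecting state, which is decidable by [10]. The remaining condition on $S_{\mathsf{root}}$ is a membership test. ∎

## C Proof of Theorem 3

Call a word *well formed* if it is a start state followed by inputs, outputs and at most $b$ signals. When we apply (H) to such words, we apply it to the part after the start state.

### C.1 The summary determined by caps

Let $s$ be a site, and suppose a cap $\kappa(s,i)\in\mathbb N$ is given for each port $i$ of $\mathrm{cls}(s)$. A well-formed word is *small for $s$* if it has at most $\kappa(s,i)$ outputs on each port $i$. Define

$$
S_s=\{\,w\text{ well formed} : \text{every small word obtained from } w \text{ by deleting outputs lies in } T_{\mathrm{cls}(s)}\,\}.
$$

Apply (H) to the small traces, with inputs as free letters. They form a regular language, and there is a number $N(s)$, determined by the caps at $s$, such that:

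> **(I)** Every trace that is small for $s$ can be reduced, by deleting inputs, to a trace with at most $N(s)$ inputs.

The well-formed words outside $S_s$ are obtained by inserting outputs into the small words that are not traces. Hence $S_s$ is regular.

It is also closed under nonempty prefixes. A small word obtained from a prefix of $w$ extends to one obtained from $w$, by appending the remainder with its outputs deleted.

### C.2 Groups of undriven children

Call a child in a local run driven or undriven according to its site. The parent sends no messages to an undriven child. By Definition 2, a sibling that points to an undriven child comes from a single, undriven site.

Partition the undriven children into *groups*. One group consists of the children at single, undriven sites, together with the undriven children to which they point. Every other undriven child is a group by itself. No message enters a group from outside.

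The *shape* of a group lists its members, their sites, and the ports that point from one member to another. Groups have bounded size, so there are finitely many shapes.

For a shape $F$, consider interleavings of true traces of its members, in which each input coincides with a corresponding output of another member. Outputs may be dropped. The *external word* of such an interleaving keeps the start states, the signals, and the outputs on ports that do not point into the group. Each letter is tagged with its member.

Let $T_F$ be the set of external words. It is closed under deleting outputs. Apply (H), with outputs as free letters, to the words outside $T_F$ that have at most $(b+1)|F|$ other letters. Taking a maximum over all shapes gives $K\ge1$ such that:

> **(G)** A word with at most $(b+1)|F|$ letters other than outputs belongs to $T_F$, provided every word obtained from it by deleting outputs, and having at most $K$ outputs, belongs to $T_F$.

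The number $K$ does not depend on any caps.

### C.3 Choosing the caps

We choose caps satisfying the following conditions.

- **(a)** $\kappa(s,i)\ge K$ if $s$ is undriven.
- **(b)** $\kappa(s,i)\ge N(t)$ if $t\in\mathrm{wire}(s,i)$, and $s$ and $t$ are both driven or both undriven.
- **(c)** $\kappa(s,i)\ge\kappa(t,j)$ if $s$ is driven, $j\in\mathrm{wire}(s,i)$ and $\mathrm{cls}(t)=\mathrm{own}(s)$.

First treat the undriven sites, including $\mathsf{root}$. As $\rhd$ is acyclic, we can treat $t$ before $s$ whenever $s\rhd t$.

Then treat the strongly connected components of the port graph, each after those that it reaches. There is no counterflow, so every sibling edge leaves its component. When (b) refers to $N(t)$, all caps at $t$ have therefore been chosen. Inside a component only inequalities of type (c) occur. One sufficiently large value, shared by all its vertices, satisfies every condition.

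Since $\kappa(\mathsf{root},0)\ge1$ and the program is safe, $q_0\cdot0!\mathsf{fail}\notin S_{\mathsf{root}}$. It remains to prove inductiveness.

### C.4 Inductiveness

Fix a site $s_0$ and a local run of $\mathrm{cls}(s_0)$ that respects $S$. Let $w'$ be small for $s_0$ and obtained from the trace of this run by deleting outputs. We must show that $w'\in T_{\mathrm{cls}(s_0)}$.

Omit the corresponding removals from the outbox, so that the run has trace $w'$. Match each remaining output with the event that put its message in the outbox. We modify the run, keeping its trace, until every child's word is a true trace. Lemma 1(1) then completes the proof.

*Driven children.* Visit these from oldest to youngest. Their ports point only to older driven siblings, to ports of $P$, or to $\mathsf{nil}$. None points to $P$, because there is no feedback.

On visiting a child $c$ at a site $s$, delete all its outputs except those that supply an output of $w'$ or a retained input of an older child. Consider a port $i$ of $c$.

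- If it points to a sibling at a site $t$, at most $N(t)$ outputs remain on it.
- If it points to port $j$ of $P$, at most $\kappa(s_0,j)$ remain.
- If it points to $\mathsf{nil}$, none remain.

By (b) and (c), the word is now small for $s$. So far only outputs have been deleted from it, and it belonged to $S_s$. It is therefore a true trace.

By (I), delete inputs so that it remains a trace and retains at most $N(s)$ of them. Declare the corresponding messages dropped. The word of $c$ is not changed again, since younger children keep the outputs that supply its retained inputs.

*Undriven children.* Their words have not yet changed. Take a group of shape $F$, and let $u$ be its external word in the run. We claim that $u\in T_F$.

Let $u'$ be obtained from $u$ by deleting outputs and have at most $K$ outputs. On a copy of the group's interleaving, repeat the preceding procedure, from oldest member to youngest. This time keep the outputs that occur in $u'$ and those that supply retained inputs of older members.

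A port leaving the group keeps at most $K$ outputs. A port pointing to a member at a site $t$ keeps at most $N(t)$. By (a) and (b), each word is small when visited, and so is a true trace. Thus $u'\in T_F$, and (G) gives $u\in T_F$.

Replace the group's interleaving by one of true traces with the same external word, leaving the external letters at their positions in the run. The rest of the run is unaffected. Do this for every group.

The steps of $P$ and the contents of its mailbox have not changed. Every output of $w'$ and every retained input still has its message. We have obtained a local run with trace $w'$ in which every child's word is a true trace. ∎

## D Proof of Theorem 1, Part 2

A process of any class can be created by spawning along a path of sites. Unused ports are set to $\mathsf{nil}$.

**Streaming to a driven child.** If $t$ is driven, there is a path $s_0\rhd\dots\rhd s_n=t$ such that either $s_0$ is fed, or $s_0$ is replicated and $n\ge1$. After spawning a child at $t$, the owner spawns forwarders at $s_{n-1},\dots,s_1$, each pointing to the process spawned before it.

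If $s_0$ is fed, the owner sends its messages to one more forwarder at $s_0$, or directly to the child when $n=0$. Otherwise it spawns, for each message, a child at $s_0$ that sends that message and stops. A $\rhd$-path never repeats a single site, so this respects the architecture.

**Case: feedback.** Let $t$ be driven with $\mathsf{self}\in\mathrm{wire}(t,i)$. The owner spawns a child at $t$ whose port $i$ points back to it. It then simulates a two-stack machine, keeping one stack itself. For each operation on the other stack it streams a command to the child and waits for the reply. It fails when the machine halts. Hence safety is undecidable, as in [20].

**Case: counterflow.** Fix a cycle of the port graph containing a sibling edge. It avoids port 0, since vertices $(s,0)$ have only parent edges, all leading to vertices $(t,0)$.

We walk backwards around this cycle repeatedly. At a vertex $(t,j)$ there is a *controller* of class $\mathrm{own}(t)$. It holds an address that it may pass as port $j$ at $t$, initially $\mathsf{nil}$. It spawns a child at $t$ with that address as port $j$. Let $(s,i)\to(t,j)$ be the incoming edge of the cycle.

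- If this is a sibling edge, the child is a *relay*, which sends on its port $j$. The controller keeps its role, and its new address is the relay.
- If this is a parent edge, the child becomes the controller, and its address is its own port $j$. The old controller sets up a stream to it, which is possible because $t$ is driven.

The walk continues at $(s,i)$. It creates arbitrarily many relays, each pointing to the previous one. The sites used by one controller lie on one $\rhd$-path, so no controller uses a single site twice.

Now take a two-counter machine, started with both counters zero. The first relay waits for $\mathsf{ok}$ and then fails. Before spawning each later relay, the controller performs one machine instruction and records it in the relay's start state. It keeps the machine state in its finite control, and treats a counter $c$ as follows.

- For an increment it sends $x_c$ to itself.
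- For a decrement it receives $x_c$.
- For a zero test it does nothing.

On handing over, it passes the machine state to the new controller, and thereafter streams all $x$-messages to it.

A relay for an instruction first waits for $\mathsf{ok}$. It then receives one $y_c$ if its instruction increments $c$, or sends one $y_c$ if it decrements $c$. Next it sends $\mathsf{ok}$. From then on it forwards all $y$-messages, except that it does not forward $y_c$ if its instruction tests $c$ for zero.

When the halting state is reached, a last relay is spawned. It sends $\mathsf{ok}$ and arbitrarily many $y$-messages.

Suppose the machine halts. Each increment can be matched with a distinct later decrement that precedes the next zero test of that counter, or else with the last relay. Each relay for an increment can thus obtain its message. So $\mathsf{ok}$ reaches the first relay, and the program fails.

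Conversely, suppose the program fails. Then every relay has passed on $\mathsf{ok}$, and the instructions form a path to the halting state. Because of the $x$-messages, no prefix of this path has more decrements than increments of either counter.

Consider a stretch ending at a zero test of $c$ and beginning at the previous such test, or at the start. The relay for the final test blocks all later messages $y_c$. So the stretch has no more increments of $c$ than decrements. By induction on the tests, the net count of $c$ is zero at each of them. The path is therefore a halting computation.

The program uses no stack and no signals. Between distinct processes, $x$-messages travel towards later controllers, and all other messages travel towards older relays. The flow is acyclic.

Finally, if $\rhd$ is acyclic, each controller performs boundedly many instructions. It can then keep its own increments in finite control until it hands over, and no process needs to send to itself. ∎

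## E Proof of Theorem 4

*Part 2.* All sites are single, so $\rhd$ is acyclic, and the programs of Appendix D need no sends to $\mathsf{self}$. Give their receives singleton sets $G$. Order is then irrelevant, and losing a message has the same effect as never receiving it.

*Part 1, unordered mailboxes.* Regard all children as visible. Lemma 1 and Appendix C make no use of how the code is presented. Take $\kappa$, $N$ and $S$ from Appendix C.

Let $C'_X$ be the closure of $C_X$ under deleting sends and inserting receives. For a site $s$ of class $X$, call an action sequence *small* if it has at most $\kappa(s,j)$ sends to each port $j$ and at most $N(t)$ sends to the child at each site $t$. Let $R_s$ consist of the legal sequences all of whose small subsequences, obtained by deleting sends, belong to $C'_X$. Then $C_X\subseteq R_s$.

A legal sequence has boundedly many spawns and signals. Hence (H), with receives as free letters, shows as in C.1 that $R_s$ is regular.

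The summary $S$ remains inductive when the process at $s$ runs $R_s$ instead of $C_X$. To see this, follow C.4. After treating the driven children, delete every send of $P$ that supplies neither a retained input nor an output of $w'$. Since $P$ does not send to itself, its action sequence is now small, and so belongs to $C'_X$.

We can thus turn it into a sequence of $C_X$ by adding sends and removing receives. Drop the messages of the added sends, and those consumed by the removed receives. This gives a local run of the true code with the same trace, and C.4 continues unchanged.

A certificate now consists of a summary $S$ and regular languages $R_s\supseteq C_{\mathrm{cls}(s)}$, such that $S$ is inductive for the codes $R_s$ and $q_0\cdot0!\mathsf{fail}\notin S_{\mathsf{root}}$. It implies safety as in Appendix B, and we have just shown that every safe program has one. The inclusions are decidable by hypothesis. Inductiveness is a coverability question for a vector addition system, and is decidable [19]. Enumerate certificates and executions as before.

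*Part 1, lossy ordered mailboxes.* Define traces and local runs without an outbox: a message for a port is recorded when sent, or is lost. An input may be lost after it has been recorded. Traces are still closed under deleting outputs and inserting inputs.

Both parts of Lemma 1 now hold without rescheduling. Each recorded output occurs at the moment of the corresponding delivery, and every other message leaving a child's tree is lost.

The arguments above apply unchanged. In particular, dropping the message of a removed receive leaves every other receive with the same first matching message.

It remains to check inductiveness. This is control-state reachability for a finite automaton with one lossy ordered mailbox. We may allow losses at any time, since a message that is eventually lost could have been lost when sent.

The configurations from which a given state is reachable are then upward closed in the subword order, and minimal predecessors are computable. For a receive $(G,m)$, the predecessors of the words above $w$ are the words above some $u\,m\,v$, where $w=uv$ and $u$ contains no letter of $G$. The other steps are those of a lossy channel system. The backward search of Abdulla and Jonsson [1] therefore terminates and decides the question. ∎
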